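# Can Mamba Learn to Ignore Outliers in One Gradient Step?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lu, Cui, Chen and Wang studied in-context classification with outliers for a one-layer Mamba model trained by SGD on the hinge loss. Their guarantee for error $\epsilon$ uses at least $\epsilon^{-2}$ training prompts, assumes orthogonal patterns, and caps the number and size of the test outliers. We prove a stronger guarantee for the same model, loss and update rule, using a large step from a small initial gate. For fixed data parameters and confidence, one step on $O((\log\log\epsilon^{-1})^2)$ prompts gives loss at most $\epsilon$ on every task, seen or unseen. The trained model tolerates any prescribed outlier fraction $\alpha<1$, with arbitrary labels and unbounded magnitudes. It works at every prompt length above order $(1-\alpha)^{-1}\log\epsilon^{-1}$, which is optimal. The patterns need not be orthogonal, and there may be exponentially many of them. We also prove that small steps can leave a constant loss on unseen tasks forever, and that every one-layer linear Transformer fails once $\alpha\ge1/2$.

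## 1 Introduction

Mamba [2] replaces attention by a recurrence whose gate depends on the input. Like a Transformer, it can perform in-context learning (ICL): it reads labeled examples in a prompt and then labels a query. Experiments show that it does well when many of the examples are corrupted [3].

Li et al. [1] proposed an explanation through training dynamics. Their Theorems 1 and 2 state that SGD teaches the gate to suppress outliers, so that the model generalizes to new tasks on corrupted prompts. These statements have several restrictions. The sample size grows polynomially in $1/\epsilon$, and the test outlier fraction is tied to the training prompts. The prompt length and the outlier magnitude have upper bounds. The patterns must also be orthogonal, and [1] leaves the incoherent case open. We ask:

*Which of these restrictions are real, and how little training does robust ICL need?*

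### 1.1 Major Contributions

1. **Training with almost no dependence on the accuracy.** One large SGD step on all parameters reaches loss $\epsilon$. The dependence of the sample size on $\epsilon$ drops from $\epsilon^{-2}$ to $(\log\log\epsilon^{-1})^2$ (Theorem 1).

2. **Stronger robustness under weaker geometry.** We remove the upper bounds on test length and outlier magnitude, and the link between the test outlier fraction and the training length (Theorem 2). The result covers incoherent and overcomplete patterns (Corollaries 1 and 2).

3. **Lower bounds.** Our prompt length is optimal, and our step size is optimal up to a factor $\log\log\epsilon^{-1}$. Linear attention fails for every choice of weights (Theorems 3 and 4). Theorem 3 also shows that the hinge-loss claim of [1, Theorem 1] cannot hold as stated on unseen tasks with step size at most one.

The table compares the results in the data model of [1]. There are $M_1$ relevant patterns, $p_a$ is the training outlier rate, and $l_{tr},l_{ts}$ are the training and testing lengths. The other data parameters and the confidence are fixed, and $R=\log\log\epsilon^{-1}+O(1)$.

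| | Stated in [1] | Corollary 1 |
|---|---|---|
| Training prompts | $\frac{M_1}{1-p_a}\max\{\epsilon^{-2},\frac{M_1}{1-p_a}\}\log\epsilon^{-1}$ | $M_1^2R^2/(1-p_a)^2$ |
| Step size | at most $1$ | $M_1R/(1-p_a)$ |
| Iterations | at least $M_1/(1-p_a)$ | $1$ |
| Test outlier fraction | below $\min\{1,p_al_{tr}/l_{ts}\}$ | up to $1-e^{-\Omega(p_aM_1)}$ |
| Number of test outliers | $\mathrm{poly}(M_1)$ | unlimited if placed randomly; $e^{\Omega(p_aM_1)}$ if placed adversarially |
| Test outlier magnitude | $O(1/\epsilon)$ | no upper bound |
| Patterns | orthogonal | incoherent |

### 1.2 Related Works

**Training Mamba.** The closest work is [1], from which we take the model, the data and the idea that the gate filters outliers. The balance condition on tasks goes back to [13]. Shandirasegaran et al. [4] train the gate on orthonormal features outside the ICL setting. Jiang et al. [5] treat in-context regression with the gate vector fixed. Oh, Huang and Suzuki [6] treat single-index targets and fix a large negative gate bias so that forgetting is negligible. Our model learns a similar long-memory regime. Tong et al. [7] study how the strength of a global gate affects retrieval and length generalization.

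**Large gradient steps.** Learning features in one gradient step is an idea of Ba et al. [8] and Damian, Lee and Soltanolkotabi [9]. It is applied in [6] to the attention weights of Mamba. Large steps also accelerate logistic regression [10, 11]. Here the large step trains the gate and the attention weights together.

**Fragility of linear attention.** Anwar et al. [12] show that one adversarial example can hijack a linear Transformer trained for regression. Our lower bound uses bounded, randomly placed outliers and holds for all weights.

## 2 Problem Formulation

A prompt $P$ consists of tokens $\mathbf p_i=(x_i,y_i)\in\mathbb R^{d+1}$ for $i\le l$, followed by $\mathbf q=\mathbf p_{l+1}=(x_q,0)$. The query has label $z\in\{\pm1\}$. We identify $x\in\mathbb R^d$ with $(x,0)$. The one-layer Mamba of [1] has parameters $\Psi=(W_B,W_C,w)$ and output
$$F(\Psi;P)=\sum_{i=1}^lG_i(w)\,y_i\,\mathbf p_i^\top W_B^\top W_C\mathbf q,\qquad G_i(w)=\sigma_i\prod_{j=i+1}^{l+1}(1-\sigma_j).\tag{1}$$
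Here $\sigma_i=\sigma(w^\top\mathbf p_i)$ and $\sigma$ is the sigmoid. We call $w^\top\mathbf p_i$ a *logit*. Note that $\sum_iG_i\le1$. Setting every $G_i=1$ gives a one-layer linear Transformer.

**Training algorithm.** The loss is $\ell=\max\{0,1-zF\}$, with gradient zero when $zF\ge1$. Each iteration draws $B$ fresh prompts and updates all parameters with one step size $\eta$. As in [1], $W_B^{(0)}=W_C^{(0)}=\delta J$, where $J=\mathrm{diag}(I_d,0)$. Any further rows of these matrices would start and remain at zero, so we omit them.

**ICL generalization.** The classification error on a task is $\Pr(zF\le0)$. Ties count as errors.

## 3 Main Theoretical Results

### 3.1 Main Theoretical Insights

**P1. The first gradient already has the right direction.** At $w=0$, the expected update of the gate is a negative multiple of a weighted mean input. This mean has a larger inner product with corrupted inputs than with clean ones.

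**P2. A large step creates both memory and selectivity.** Clean gates fall to about $e^{-R}$, so the model averages about $e^R$ clean examples. Outlier gates fall exponentially further. The error is $\exp(-\Omega(e^R))$, while the gradient needs relative accuracy only of order $1/R$.

**P3. Small steps stop too early.** The hinge loss saturates on the training tasks before the margin on other tasks is large enough.

### 3.2 Data and Tasks Modeling

Let $\mu_1,\dots,\mu_{M_1}\in\mathbb R^d$ be the relevant patterns. A task is a pair $f=(a,b)$ with $a\ne b$. A *clean example* is $(\mu_a+\zeta,+1)$ or $(\mu_b+\zeta,-1)$, with equal probability. The irrelevant component $\zeta$ is independent, bounded and symmetric. Its law may change between training and testing. Let $\mathcal X$ be the set of all possible clean inputs at either stage.

**Definition 1 (Training prompts).** Draw $f=(a,b)$ from a law under which $a$ and $b$ have the same marginal. Draw the query and $l_{tr}\ge2$ examples as independent clean examples. Corrupt each context example independently with probability $p_a<1$: add an independent copy of a bounded random vector $v$ with mean $\bar v$, and replace the label by a fair coin.

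Let $r\ge1$ bound the norms of all training inputs and of all points of $\mathcal X$. With expectations over the training tasks, put
$$u_f=\frac{\mu_a-\mu_b}2,\qquad \bar x_f=\frac{\mu_a+\mu_b}2+p_a\bar v,\qquad \Sigma=\mathbb E\,u_fu_f^\top,\qquad h=\mathbb E\,\|u_f\|^2\bar x_f .$$
Let $H=\Sigma/\|\Sigma\|$, where $\|\cdot\|$ is the operator norm. The following condition replaces orthogonality.

**Condition 1 (Geometry).** There are $h_0>0$, $\rho\ge0$ and $\gamma\in(0,1]$ such that, with $m=h/h_0$:

- (G1) $|\langle m,x\rangle-1|\le\rho$ for all $x\in\mathcal X$;
- (G2) $\langle H(\mu_a-\mu_b),H(\mu_a+\zeta)\rangle\ge2\gamma r^2$ for all $a\ne b$ and all possible $\zeta$.

Thus the mean input is nearly constant on clean data, and $H$ separates the patterns. The effective dimension is $D=\max\{r^2/\|\Sigma\|,\ r^4/h_0\}\ge1$. For $\theta,\chi>0$, the admissible outliers form the unbounded set
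$$\mathcal V=\{v:\ \langle m,v\rangle\ge\theta,\ \ \|v\|\le\chi r\langle m,v\rangle\}.$$

**Definition 2 (Testing prompts).** Fix any task. The query and the clean examples are independent clean examples of that task. An adversary sees all of them and the model. It then chooses each outlier $(x+v,y)$ with $x\in\mathcal X$, $v\in\mathcal V$ and $y\in\{\pm1\}$. Under *random placement*, each of the $l_{ts}$ positions holds an outlier independently with probability $\alpha$. Under *adversarial placement*, the adversary inserts the outliers anywhere among a fixed number of clean examples.

### 3.3 Learning, Generalization, and Sample Complexity of Mamba

Put $c_1=\frac12(1-2^{-l_{tr}})\in[\frac38,\frac12]$ and $c_2=\frac14(1-(l_{tr}+1)2^{-l_{tr}})\in[\frac1{16},\frac14]$. We describe the step size by a number $R\ge4$, and define
$$\eta=\frac{R}{\delta^2c_2(1-p_a)h_0},\qquad \lambda=\eta c_1(1-p_a)\|\Sigma\|,\qquad S=(\delta\lambda r)^2,$$
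$$\Gamma=\frac{\gamma e^{R\theta/4}}{256(1+\chi)},\qquad \Delta=\frac{10^{-5}(1-p_a)}{D\max\{R/\gamma,\chi\}}.$$
Here $S$ is the output scale after one step, and $\Gamma$ is the tolerated number of outliers per clean example. If neither stage has outliers, take $\mathcal V=\emptyset$ and $\chi=0$, and drop every condition involving $\theta$ or $\Gamma$.

**Condition 2 (Hyperparameters).** For a failure probability $\epsilon_0\in(0,1)$:

- (i) $\delta r<1$, $\lambda\ge100/\gamma$ and $R\rho\le\gamma/32$;
- (ii) $4\chi r\|w^{(0)}\|\le R$, and $|\langle w^{(0)},(x,y)\rangle|\le\Delta$ whenever $|y|\le1$ and $x$ is a training input or lies in $\mathcal X$;
- (iii) $B\ge\Delta^{-2}\log(8/\epsilon_0)$.

Part (ii) always holds for $w^{(0)}=0$. Throughout, $\epsilon\in(0,1)$.

**Theorem 1 (Convergence and sample complexity).** *Assume Conditions 1 and 2, and let the training outliers lie in $\mathcal V$. Suppose that an integer $n$ satisfies*
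$$\frac{144}{\gamma^2}\log\frac{9S}\epsilon\le n\le\frac{e^R}8,\qquad S\gamma n\ge16e^R,\qquad l_{tr}\ge\frac{2n}{1-p_a},\qquad \Gamma\ge\frac4{1-p_a}.$$
*Then, with probability at least $1-\epsilon_0$ over the first batch, every task $f$ satisfies*
$$\mathbb E\big[\ell(\Psi^{(1)};P,z)\mid f\big]\le\epsilon,$$
*where $P$ is generated from $f$ as in Definition 1. Moreover, for each $T\ge1$, we have $\Psi^{(T)}=\Psi^{(1)}$ except with an additional probability of at most $BT\epsilon$.*

**Theorem 2 (Generalization with shifted and adversarial outliers).** *Assume Conditions 1 and 2, and let the integer $n$ satisfy $144\gamma^{-2}\log(3/\epsilon)\le n\le e^R/8$. With probability at least $1-\epsilon_0$ over the first batch, $\Psi^{(1)}$ has classification error at most $\epsilon$ on every task and against every adversary, in both of these cases:*

*(a) random placement, with $\alpha\le1-4/\Gamma$ and any $l_{ts}\ge2n/(1-\alpha)$;*

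*(b) adversarial placement, with at least $n$ clean examples and at most $\Gamma n$ outliers.*

**Remark 1.** When $\rho=0$, the numerical conditions can be met for all $\theta>0$, $p_a<1$ and $\alpha<1$. Choose $\delta$ so that $S=16e^R/\gamma$. Then $\delta^2\asymp R^2e^{-R}$ and $\lambda\asymp e^R/R$. It suffices to take $R=\log\log(3/\epsilon)+O(1)$ and $n=O(\log(3/\epsilon))$, with constants depending on the data and on $\alpha$. When $\rho>0$, the reachable error is doubly exponentially small in $1/\rho$. Theorem 2 needs only $l_{tr}\ge2$, so training on two-example prompts gives robustness at all sufficiently large lengths.

We now specialize to the data of [1], with orthogonality relaxed. The relevant patterns $\mu_j$ and the irrelevant patterns $\nu_1,\dots,\nu_{M_2}$ have norm $\beta\ge1$. The outlier patterns $v_1^*,\dots,v_V^*$ have norm one. Any two distinct patterns have cosine at most $\omega/M_1$ in absolute value, and [1] is the case $\omega=0$.

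The irrelevant component is $\kappa\nu_k$, with $\kappa$ symmetric and $|\kappa|\le K'$. A training outlier is $\kappa_av_s^*$ with $s$ uniform. The marginals of the training tasks are uniform. A test outlier is $\kappa'(\sum_s\phi_sv_s^*+u)$, where $u$ is orthogonal to all patterns and
$$\kappa'\ge\kappa_a,\qquad \sum_s\phi_s\ge L,\qquad \sum_s|\phi_s|+\|u\|\le L',\qquad 0<L\le1\le L'.$$

**Corollary 1 (Orthogonal and incoherent patterns).** *Let $r=\beta(1+K')+\kappa_a$ and fix $\delta<1/r$. Suppose that*
$$\theta:=\frac{M_1p_a\kappa_a^2L}{2V\beta^2}\ \ge\ \log\frac e{1-\max\{p_a,\alpha\}},$$
*or that neither stage has outliers. Let $R=\log\log(3/\epsilon)+C$ for a large constant $C$, and let $\omega\lesssim1/R$. Assume that $\|w^{(0)}\|\le2$, that the initial logits in Condition 2(ii) are $\lesssim(1-p_a)/(M_1R)$ in absolute value, and that*
$$B\gtrsim\frac{M_1^2R^2\log(8/\epsilon_0)}{(1-p_a)^2},\qquad l_{tr}\gtrsim\frac{\log(3/\epsilon)}{1-p_a},\qquad l_{ts}\gtrsim\frac{\log(3/\epsilon)}{1-\alpha}.$$
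*Then the conclusions of Theorems 1 and 2 hold, with $\eta\asymp M_1R/(1-p_a)$, $n\asymp\log(3/\epsilon)$ and $\Gamma\ge e^{R\theta/8}$. The constants depend only on $\beta,\kappa_a,K',L',\delta$.*

**Remark 2 (Comparison with the hypotheses of [1]).** Their initialization is $w^{(0)}\sim\mathcal N(0,I/(d+1))$. By a Gaussian tail bound, it qualifies with probability $1-\epsilon_0$ once
$$d\gtrsim M_1^2R^2(1-p_a)^{-2}\log\big((M_1+M_2+V)/\epsilon_0\big).$$
In lower dimension one can reduce its variance or start from zero. Their proof also relies on small initial logits. The bound $L'$ is absent from [1], but some such bound is necessary: training never changes $\langle w,u\rangle$, so an unbounded $u$ can open the gate. Finally, taking $\epsilon_0=\epsilon$ costs only a factor $\log\epsilon^{-1}$ in our sample size.

Condition 1 also holds far from orthogonality.

**Corollary 2 (Overcomplete patterns).** *For every large $k$ there are $M_1=2^{\lfloor k/10\rfloor}$ patterns in $\mathbb R^{k+1}$ with the following property. Train on uniformly random tasks, and let the irrelevant components and the outliers lie in two further orthogonal subspaces. Then Condition 1 holds with $\rho=0$, $\gamma=1/(4r^2)$, $D=O(r^4k)$ and $m=e_1+p_a\bar v$. For fixed $r,\theta,\chi,p_a,\alpha,\epsilon_0$, a batch of $O(R^2\log^2M_1)$ prompts therefore suffices in Theorems 1 and 2.*

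### 3.4 Lower Bounds and a Comparison with Linear Transformers

**Theorem 3 (Small steps fail on unseen tasks).** *Let $M_1\ge4$ be even, and let the relevant patterns be orthogonal with norm $\beta$. Train uniformly on the tasks $(2k-1,2k)$ and $(2k,2k-1)$, with $p_a=0$ and $\zeta=0$. Use population gradients, $w^{(0)}=0$, $\delta\beta\le1/2$ and $\eta\le M_1/(110\beta^2)$. Then the following hold for every iteration $T$ and every unseen task.*

*(a) The expected hinge loss on clean prompts of length $l_{tr}$ with $\zeta=0$ is at least $5/16$.*

*(b) Suppose that $l_{tr}\ge200$, and that the testing $\zeta$ is orthogonal to the patterns and not almost surely zero. Then the classification error on outlier-free prompts of any length is at least a positive constant that depends only on $\delta$ and the law of $\zeta$.*

*For all but countably many $\delta$ and each fixed $T$, the SGD iterate converges in probability to this iterate on the span of the tokens, as $B\to\infty$ and the projection of $w^{(0)}$ onto that span tends to zero.*

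**Remark 3.** This instance satisfies the hypotheses of [1, Theorem 1], and the range of step sizes includes all $\eta\le1$ once $M_1\ge110\beta^2$. Their Gaussian initialization has vanishing projection as $d\to\infty$. Part (a) thus contradicts their hinge-loss bound over all tasks. Their gradient estimates are derived for prompts on which the hinge is active, and do not account for its saturation. Corollary 1 solves the same instance with a step larger than our threshold by a factor $O(R)$.

**Theorem 4 (Prompt length and linear attention).** *Fix $a\ne b$ and any $v\in\mathcal V$. Let the task be $(a,b)$ or $(b,a)$ with equal probability. Each of $l$ clean context examples independently receives the outlier $v$ with probability $\alpha$.*

*(a) If outliers have fair-coin labels, every predictor has error at least $\alpha^l/2$. For $\alpha\ge1/2$, error $\epsilon$ therefore requires $l\ge\log(1/(2\epsilon))/(2(1-\alpha))$.*

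*(b) If $\alpha\ge1/2$ and each outlier's label is flipped with probability $1/(2\alpha)$, then $F=\sum_iy_i\mathbf p_i^\top W\mathbf q$ has error at least $1/8$, for every matrix $W$ and every $l$.*

**Remark 4.** Part (a) matches the prompt length in Corollary 1. In particular, the length $(1-\alpha)^{-1}\log M_1$ in [1] cannot suffice for arbitrarily small $\epsilon$. The comparison with linear Transformers in [1] is between sufficient conditions. Part (b) and Theorem 2 turn it into a separation.

### 3.5 The Mechanism of the Trained Model

For a context token $\mathbf p=(x,y)$, define its normalized score and its ideal score by
$$s=\frac{zy\,\mathbf p^\top W_B^\top W_C\mathbf q}S,\qquad s^*=\frac{zy\,\langle Hx,Hx_q\rangle}{r^2}.$$

**Proposition 1.** *Under Conditions 1 and 2, with probability at least $1-\epsilon_0$, the model $\Psi^{(1)}$ has these properties for all queries and tokens.*

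*(a) Every clean token and every query has $|w^\top\mathbf p+R|\le\gamma/16$.*

*(b) Every clean token has $|s-s^*|\le\gamma/8$. Every training token has $|s|\le2$.*

*(c) Every outlier with $v\in\mathcal V$ has $\sigma(w^\top\mathbf p)\max\{1,|s|\}\le\gamma e^{-R}/(64\Gamma)$.*

**Remark 5.** In [1], the weights of the clean examples are described as decaying geometrically at a constant rate. Here about $e^R$ clean examples receive comparable weights. By (c), an outlier barely contributes to the output and barely erases earlier examples. This is why outliers next to the query do no harm.

## 4 Conclusion, Limitations, and Future Works

One large gradient step gives a one-layer Mamba model robust ICL at the optimal prompt length, with a sample size almost independent of the accuracy.

The analysis needs small initial logits and Condition 1, so it does not cover arbitrary geometry. It controls later iterations only while the batches contain no prompt with margin below one. The work is theoretical and includes no experiments. The optimal dependence on $M_1$ and the extension to deeper models remain open.

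## Appendix A. Proof Sketch of Main Theorems

Lemma 1 computes the expected gradient at $w=0$ exactly, for any geometry. Lemma 2 shows that the first batch gradient is close to it. Together they give Proposition 1.

An adversary can affect the weight of a clean example through the product in (1). That product is always monotone in the distance from the query. Summation by parts therefore reduces the margin to partial sums of independent variables, which the adversary cannot change. This is Lemma 3. Lemma 4 shows that random placement satisfies the density condition that Lemma 3 needs.

## Appendix B. Key Lemmas

We use four standard facts.

- **Pinelis' inequality** [14, Theorem 3.5]. The mean of $B$ i.i.d. Hilbert-space vectors of norm at most $b$ is farther than $t$ from its expectation with probability at most $2e^{-Bt^2/(8b^2)}$.
- **Hoeffding's lemma.** If $|U|\le b$, then $\mathbb Ee^{t(U-\mathbb EU)}\le e^{t^2b^2/2}$.
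- **Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches $e^t$ with probability at most $e^{-t}$.
- **Chernoff's bound.** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

For a training prompt, write $s_i^0=zy_i\langle x_i,x_q\rangle$ and
$$X(w)=z\sum_iG_i(w)y_i\mathbf p_i\mathbf q^\top,\qquad g(w)=\sum_is_i^0\,\nabla G_i(w).$$
Let $\hat X$ and $\hat g$ be the averages of $X(w^{(0)})$ and $g(w^{(0)})$ over the first batch.

**Lemma 1.** *$\mathbb EX(0)=c_1(1-p_a)\Sigma$ and $\mathbb Eg(0)=-c_2(1-p_a)h$.*

**Lemma 2.** *Under Condition 2, with probability at least $1-\epsilon_0$,*
$$\|\hat X-\mathbb EX(0)\|\le70r^2\Delta,\qquad \|\hat g-\mathbb Eg(0)\|\le70r^3\Delta.$$

For the next two lemmas, number the context tokens *backward* from the query. Let $k(i)$ and $o(i)$ count the clean examples and the outliers among the first $i$ tokens. Call a placement *$n$-good* if it has at least $n$ clean examples and $o(i)\le\Gamma(k(i)+n)$ for all $i$.

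**Lemma 3.** *Let $\Psi$ satisfy the conclusions of Proposition 1, and let $144\gamma^{-2}\le n\le e^R/8$. For any task, there is an event of probability at least $1-e^{-\gamma^2n/144}$, determined by the query and the sequence of clean examples, on which*
$$zF\ge Se^{-R}\gamma n/16$$
*for every $n$-good placement and every choice of outliers.*

**Lemma 4.** *If $\Gamma\ge4/(1-\alpha)$ and $l\ge2n/(1-\alpha)$, random placement is $n$-good with probability at least $1-2e^{-n/4}$.*

## Appendix C. Proof of Main Theorems

### C.1 Proof of Proposition 1

At initialization $|F|\le\delta^2r^2<1$, so the hinge is active on every prompt. Since $zF=\langle W_B^\top W_C,X(w)\rangle$, the first step gives
$$W_C^{(1)}=\delta J(I+\eta\hat X),\qquad W_B^{(1)}=\delta J(I+\eta\hat X^\top),\qquad w^{(1)}=w^{(0)}+\eta\delta^2\hat g .$$
Put $\hat H=(I+\eta\hat X)/\lambda$. Then $W_B^{(1)\top}W_C^{(1)}=\delta^2\lambda^2\hat HJ\hat H$. On the event of Lemma 2, Lemma 1 and the definitions of $\eta$, $D$ and $\Delta$ give
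$$\|\hat H-H\|\le\frac1\lambda+\frac{70D\Delta}{c_1(1-p_a)}\le\frac\gamma{40},\tag{2}$$
$$\|w^{(1)}-w^{(0)}+Rm\|\le\frac{70RD\Delta}{c_2(1-p_a)r}\le\frac{\min\{\gamma,R/\chi\}}{80r}.\tag{3}$$

*Part (a).* A clean token has norm at most $\sqrt2r$. By Condition 2(ii), (G1) and (3), its logit differs from $-R$ by at most $\Delta+R\rho+\sqrt2\gamma/80\le\gamma/16$. This holds for any label coordinate in $[-1,1]$, so it covers the query.

*Part (b).* We have $HJH=H^2$ and $\|H\|=1$. By (2), a clean token satisfies
$$|s-s^*|\le\sqrt2\big(2\gamma/40+(\gamma/40)^2\big)\le\gamma/8 .$$
Every token satisfies $|s|\le(41/40)^2\|\mathbf p\|/r$. For training tokens this is at most $2$.

*Part (c).* Let $\mathbf p=(x+v,y)$ and $t=\langle m,v\rangle\ge\theta$, so that $\|v\|\le\chi rt$. By Condition 2(ii) and (3),
$$\langle w^{(1)},v\rangle\le-Rt+Rt/4+Rt/80\le-Rt/2 .$$
Apply (a) to $(x,y)$ and use $\sigma(\tau)\le e^\tau$. This gives $\sigma(w^\top\mathbf p)\le2e^{-R}e^{-Rt/2}$. The last bound in (b) gives $\max\{1,|s|\}\le2(1+\chi t)$. Since $R\ge4$, we have $te^{-Rt/4}\le1$. Hence the product is at most
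$$4(1+\chi)e^{-R}e^{-R\theta/4}=\gamma e^{-R}/(64\Gamma).\qquad\blacksquare$$

### C.2 Proof of Theorem 1

Work on the event of Proposition 1 and fix a task. A prompt from Definition 1 has random placement with rate $p_a$. Since $S\gamma n\ge16e^R$, Lemmas 3 and 4 give
$$\Pr(zF<1)\le3e^{-\gamma^2n/144}\le\epsilon/(3S).$$
The hypotheses imply $S\ge1$. Proposition 1(b) and $\sum_iG_i\le1$ give $\ell\le1+2S\le3S$. Therefore $\mathbb E\ell\le\epsilon$.

A prompt with $zF\ge1$ has zero gradient. A union bound over the next $B(T-1)$ prompts proves the last claim. $\blacksquare$

### C.3 Proof of Theorem 2

Work on the event of Proposition 1. In case (b), every placement is $n$-good, because $o(i)\le\Gamma n$. In case (a), Lemma 4 applies. By Lemma 3, in both cases $zF>0$ except with probability $3e^{-\gamma^2n/144}\le\epsilon$. $\blacksquare$

### C.4 Proof of Corollary 1

*Condition (G2).* Let $U=(\mu_1,\dots,\mu_{M_1})/\beta$. Then $\|U^\top U-I\|\le\omega$, and $\|U^\top(\mu_a+\zeta)-\beta e_a\|=O(\omega)$. Define
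$$N_{ab}=\tfrac{M_1}2\big(\Pr(f=(a,b))+\Pr(f=(b,a))\big),\qquad Q=I-N.$$
The matrix $N$ is symmetric and doubly stochastic with zero diagonal, so $1\le\|Q\|\le2$. Also $\Sigma=\frac{\beta^2}{2M_1}UQU^\top$, and hence $\|\Sigma\|=\frac{\beta^2}{2M_1}\|Q\|(1+O(\omega))$.

The rows $N_a$ of $N$ have Euclidean norm at most one. For $a\ne b$,
$$\langle Q(e_a-e_b),Qe_a\rangle=1+\|N_a\|^2+2N_{ab}-\langle N_a,N_b\rangle\ge1+\|N_a\|^2-\|N_a\|\ge\tfrac34 .$$
The left side of (G2) is thus at least $3\beta^2/16-O(\omega)$. So $\gamma$ can be taken to be a positive constant.

*Condition (G1).* Take $h_0=\beta^4/(2M_1)$, so that $D=O(M_1)$. Since $\|u_f\|^2=\frac{\beta^2}2(1+O(\omega/M_1))$,
$$\beta^2m=\sum_j\big(1+O(\omega/M_1)\big)\mu_j+\big(1+O(\omega/M_1)\big)\frac{M_1p_a\kappa_a}V\sum_sv_s^* .$$
It follows that $\langle m,x\rangle=1+O(\omega)$ on $\mathcal X$. Thus $\rho=O(\omega)$.

*Outliers.* The same formula gives $\langle m,u\rangle=0$ and $\langle m,v_s^*\rangle=M_1p_a\kappa_a/(V\beta^2)+O(\omega)$. Since $\theta\ge1$, every test outlier $v$ satisfies
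$$\langle m,v\rangle\ge\frac{\kappa'}{\kappa_a}\big(2\theta-O(\omega)\big)\ge\frac{\kappa'\theta}{\kappa_a},\qquad \|v\|\le\kappa'L'.$$
So $v\in\mathcal V$ with $\chi=L'$. The training outliers are a special case.

*Hyperparameters.* We have $\lambda\asymp R$, $S\asymp R^2$ and $\Delta\asymp(1-p_a)/(M_1R)$. Condition 2 therefore holds for large $C$. Take $n=\lfloor e^R/8\rfloor$. For large $C$, we get $n\ge144\gamma^{-2}\log(9S/\epsilon)$ and $S\gamma n\ge16e^R$. Finally,
$$\Gamma\ge e^{R\theta/8}\ge e^{2\theta}\ge4/(1-\max\{p_a,\alpha\}).$$
Both theorems now apply. $\blacksquare$

### C.5 Proof of Corollary 2

Let $j=\lfloor k/10\rfloor$, and draw $g_1,\dots,g_k$ independently and uniformly from $\mathbb F_2^j$. For $a\in\mathbb F_2^j$, set
$$\xi_a=k^{-1/2}\big((-1)^{a\cdot g_i}\big)_{i\le k},\qquad \mu_a=(1,\xi_a).$$
The $g_i$ are distinct and nonzero except with probability $k^22^{-j}$. By Hoeffding's inequality and a union bound over $a-b$, all $a\ne b$ satisfy $\langle\xi_a,\xi_b\rangle\le1/2$ except with probability $2^je^{-k/8}$. For large $k$, fix a draw with both properties.

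By orthogonality of characters, the $\xi_a$ have mean zero and second moment $I_k/k$. Put $h_0=M_1/(2(M_1-1))$. Then $\Sigma=(h_0/k)H$, where $H$ is the projection onto these $k$ coordinates. The left side of (G2) equals $1-\langle\xi_a,\xi_b\rangle\ge1/2$.

The mean of $\|u_f\|^2$ is $h_0$ conditionally on $a$, and also conditionally on $b$. Hence $h=h_0(e_1+p_a\bar v)$, and (G1) holds with $\rho=0$. The bound on $D$ follows, and Remark 1 gives the batch size. $\blacksquare$

### C.6 Proof of Theorem 3

*Reduction to three scalars.* In the block spanned by $\mu_{2k-1}$ and $\mu_{2k}$, let $e_\pm=(\mu_{2k-1}\pm\mu_{2k})/(\sqrt2\beta)$. We show by induction that $W_B=W_C$ acts as $\mathsf a/\beta$ on each $e_-$, as $\mathsf b/\beta$ on each $e_+$, and as $\delta J$ on the orthogonal complement. We also show that $w=\mathsf c\sum_j\mu_j/\beta^2$. Initially $\mathsf a=\mathsf b=\delta\beta$ and $\mathsf c=0$.

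For such parameters, all gates equal $\sigma=\sigma(\mathsf c)$. Put
$$\xi_i=zy_i,\qquad \bar G=\sum_iG_i=(1-\sigma)\big(1-(1-\sigma)^{l_{tr}}\big),\qquad Y=\sum_iG_i\xi_i,\qquad Z=\mathsf a^2\bar G .$$
A training prompt has $zF=(Z+\mathsf b^2Y)/2$. So the event $A=\{zF<1\}$ depends only on the independent fair signs $\xi_i$.

Write $x_q=\frac\beta{\sqrt2}(e_++te_-)$. Then $\mathbf p_i=\frac\beta{\sqrt2}(e_++\xi_ite_-)+\xi_iz\,e_{d+1}$. The signs $t$ and $z$ are fair, independent, and independent of $\xi$. Given the block and $\xi$, we therefore have
$$\mathbb EX=\tfrac{\beta^2}2\big(Ye_+e_+^\top+\bar Ge_-e_-^\top\big),\qquad \mathbb E\mathbf p_i=\mathbb E\mathbf q=\tfrac\beta{\sqrt2}e_+ .$$
Each block has probability $2/M_1$. So the form of the parameters is preserved. With $\eta'=\eta\beta^2/M_1\le1/110$, the update is
$$\mathsf a^+=\mathsf a\big(1+\eta'\bar G\Pr(A)\big),\qquad \mathsf b^+=\mathsf b\big(1+\eta'\mathbb E[Y\mathbf 1_A]\big),\qquad \mathsf c^+=\mathsf c+\eta'\mathbb E[\mathbf 1_A\partial_{\mathsf c}(zF)].$$

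*Invariants.* The variable $Y$ has mean zero, $|Y|\le1$, and $A$ is a lower level set of $Y$. Hence $\mathbb E[Y\mathbf 1_A]\in[-1,0]$. Consequently $0\le\mathsf b\le\delta\beta\le\mathsf a$ at all times.

The weight at distance $j$ from the query is $\sigma(1-\sigma)^j$. Its logarithmic derivative in $\mathsf c$ is $1-\sigma-j\sigma$. A geometric distribution truncated from above has mean at most $1/\sigma$, so $\sum_i|\partial_{\mathsf c}G_i|\le2\bar G$. This yields
$$|\partial_{\mathsf c}\log\bar G|\le2,\qquad |\mathsf c^+-\mathsf c|\le2\eta'Z\Pr(A).\tag{4}$$
If $\Pr(A)=0$, the parameters do not move. Otherwise $Z<2+\mathsf b^2\le9/4$, and (4) gives
$$Z^+\le\tfrac94(1+\eta')^2e^{9\eta'}\le\tfrac94e^{0.1}<\tfrac52 .$$
Thus $Z\le5/2$ at all times.

*Part (a).* The two patterns of an unseen task lie in different blocks. An example contributes $G_i(\mathsf a^2+\mathsf b^2)/2$ to $zF$ if it has the query's pattern, and zero otherwise. So
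$$\mathbb E\,zF=\bar G(\mathsf a^2+\mathsf b^2)/4\le11/16,\qquad \mathbb E\ell\ge1-\mathbb E\,zF\ge5/16 .$$

*Part (b).* We have $(\mathsf a^+)^2-\mathsf a^2\ge2\eta'Z\Pr(A)$. By (4), $\mathsf c+\mathsf a^2$ never decreases. Hence $\mathsf c\ge-\mathsf a^2\ge-5/(2\bar G)$.

If $\mathsf c\in[-4,-3]$ and $l_{tr}\ge200$, then $\bar G>0.9$, which contradicts this inequality. Each step moves $\mathsf c$ by less than one, so $\mathsf c>-3$ at all times. It follows that $\sigma>1/22$ and $(1-\sigma)\mathsf a^2\le3$.

Choose $\tau>0$ such that $p_0=\Pr(\langle\zeta,\zeta'\rangle\ge\tau)>0$ for independent copies $\zeta,\zeta'$. Choose $k$ with $3(21/22)^{k-1}<\delta^2\tau/22$. In a testing prompt, the example at distance $j$ contributes an additional term $\sigma(1-\sigma)^j\delta^2\xi_j\langle\zeta_j,\zeta_q\rangle$ to $zF$. Consider the event that:

- the nearest $\min\{k,l_{ts}\}$ examples all have the other pattern;
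- $\langle\zeta_1,\zeta_q\rangle\ge\tau$;
- the additional terms with $j\ge2$ have a nonpositive sum.

By symmetry of $\zeta$, this event has probability at least $2^{-k-1}p_0$. On it,
$$zF\le\mathsf a^2(1-\sigma)^{k+1}-\sigma(1-\sigma)\delta^2\tau\le(1-\sigma)\big(3(21/22)^{k-1}-\delta^2\tau/22\big)<0 .$$

*Passage to SGD.* There are finitely many training prompts. Prescribe which of them are active at each of finitely many steps. The resulting iterates are real-analytic in $\delta\in\mathbb R$, and $F=0$ at $\delta=0$. So each equation $zF=1$ has only countably many solutions $\delta$.

Outside a countable set of $\delta$, no prompt therefore has $zF=1$ along the trajectory. Near the trajectory, each update is then continuous in the parameters and in the empirical prompt frequencies. The law of large numbers and induction on $T$ prove the last claim. $\blacksquare$

### C.7 Proof of Theorem 4

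Given the query input, the random orientation of the task makes $z$ a fair sign.

*Part (a).* With probability $\alpha^l$, all examples are outliers. The context is then independent of the orientation, so any predictor errs with conditional probability at least $1/2$. For the second claim, use $\log(1/\alpha)\le2(1-\alpha)$ when $\alpha\ge1/2$.

*Part (b).* Let $\xi_i=-1$ if label $i$ was flipped and $\xi_i=1$ otherwise. Let $O_i$ indicate an outlier. The $\xi_i$ are independent fair signs. So are the $y_i$, and they are independent of all $(\xi_i,O_i,\zeta_i)$, the task and the query. With $\bar\mu=(\mu_a+\mu_b)/2$,
$$zF=zl\,e_{d+1}^\top W\mathbf q+z\Big(\sum_i\xi_i\Big)u_f^\top W\mathbf q+z\sum_iy_i(\bar\mu+\zeta_i+O_iv)^\top W\mathbf q .$$
The first term is symmetric given $\mathbf q$. The second is symmetric given the task and $\mathbf q$. The third is symmetric given everything except the $y_i$. So all three are nonpositive with probability at least $1/8$. $\blacksquare$

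## Appendix D. Proof of Supportive Lemmas

### D.1 Proof of Lemma 1

Write $l=l_{tr}$. At $w=0$,
$$G_i=2^{-(l+2-i)},\qquad \nabla G_i=\frac{G_i}2\Big(\mathbf p_i-\mathbf q-\sum_{i<j\le l}\mathbf p_j\Big).$$
Summing the geometric series gives $\sum_iG_i=c_1$ and $\frac12\sum_i(l-i)G_i=c_2$.

Given $f$, the tokens are independent, and
$$\mathbb E[zx_q]=u_f,\qquad \mathbb E[y_i\mathbf p_i]=(1-p_a)u_f+e_{d+1},\qquad \mathbb E\mathbf p_j=\bar x_f .$$
The marginals of $a$ and $b$ agree, so $\mathbb Eu_f=0$. This proves the formula for $X$.

Next we show that $\mathbb E[s_i^0(\mathbf p_i-\mathbf q)]=0$. Consider the input coordinates first. If example $i$ is an outlier, its independent label makes the expectation zero. If it is clean, exchanging $(x_i,y_i)$ with $(x_q,z)$ preserves both the distribution and $s_i^0$, and negates $x_i-x_q$. So the expectation is again zero. For the label coordinate,
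$$\mathbb E[s_i^0y_i\mid f]=\langle\bar x_f,u_f\rangle=\frac{\|\mu_a\|^2-\|\mu_b\|^2}4+\frac{p_a}2\langle\bar v,\mu_a-\mu_b\rangle .$$
This has mean zero, because the marginals agree.

Finally, for $i<j\le l$, independence gives $\mathbb E[s_i^0\mathbf p_j\mid f]=(1-p_a)\|u_f\|^2\bar x_f$. Summing over $i$ and $j$ proves the formula for $g$. $\blacksquare$

### D.2 Proof of Lemma 2

On the segment from $0$ to $w^{(0)}$, all logits lie in $[-\Delta,\Delta]$. So all gates lie in $[1/3,2/3]$.

The weight $G_i$ is a product of $k=l_{tr}+2-i$ factors, each depending on its own logit. Thus $G_i\le(2/3)^k$. Every first and second partial derivative of $G_i$ in these logits has absolute value at most $G_i$. Now use $\sum_kk(2/3)^k=6$, $\sum_kk^2(2/3)^k=30$, $\|\mathbf p_j\|\le\sqrt2r$ and $|s_i^0|\le r^2$. For every prompt,
$$\|X(w^{(0)})\|_F\le\sqrt2r^2,\qquad \|X(w^{(0)})-X(0)\|_F\le6\sqrt2r^2\Delta,$$
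$$\|g(w^{(0)})\|\le6\sqrt2r^3,\qquad \|g(w^{(0)})-g(0)\|\le30\sqrt2r^3\Delta .$$
By Pinelis' inequality and Condition 2(iii), each batch mean is within $3\Delta$ times its norm bound of its expectation, except with probability $\epsilon_0/4$. The triangle inequality gives the bounds $9\sqrt2r^2\Delta$ and $48\sqrt2r^3\Delta$. Both constants are below $70$. $\blacksquare$

### D.3 Proof of Lemma 3

With the backward numbering, let $\sigma_q$ be the gate of the query, and put
$$U_i=e^R\sigma_is_i,\qquad \tau_i=(1-\sigma_q)\prod_{j<i}(1-\sigma_j).$$
Then $zF=Se^{-R}\sum_i\tau_iU_i$, and $1\ge\tau_1\ge\tau_2\ge\dots\ge0$ whatever the outliers are.

*Step 1: clean partial sums.* The bounds on $n$ give $e^{-R}\le\gamma/32$. Proposition 1(a) then gives $|e^R\sigma_i-1|\le\gamma/8$ for clean tokens. Since $|s_i^*|\le1$, part (b) gives $|U_i-s_i^*|\le\gamma/2$.

Condition on the query. The values $U_{(1)},U_{(2)},\dots$ at the successive clean examples are i.i.d., and we may extend them to an infinite sequence. By (G2),
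$$\mathbb Es_i^*=z\langle Hu_f,Hx_q\rangle/r^2\ge\gamma .$$
Hence $\mathbb EU_{(j)}\ge\gamma/2$ and $|U_{(j)}|\le3/2$. For $t=2\gamma/9$, Hoeffding's lemma gives $\mathbb Ee^{-t(U_{(j)}-\gamma/4)}\le1$. By Ville's inequality, except with probability $e^{-\gamma^2n/144}$,
$$\sum_{j\le k}U_{(j)}\ge\frac{\gamma k}4-\frac{\gamma n}{32}\qquad\text{for all }k\ge0.\tag{5}$$
The rest of the proof is deterministic.

*Step 2: summation by parts.* Let $Y_i=U_i-7\gamma/32$ at clean tokens, and $Y_i=U_i$ at outliers. At outliers, Proposition 1(c) gives $U_i\ge-\gamma/(64\Gamma)$. By (5) and $n$-goodness,
$$\sum_{j\le i}Y_j\ge\frac{\gamma k(i)}{32}-\frac{\gamma n}{32}-\frac{\gamma(k(i)+n)}{64}\ge-\frac{3\gamma n}{64}.$$
Set $\tau_{l+1}=0$. Since $\tau_i$ is nonincreasing,
$$\sum_i\tau_iY_i=\sum_i(\tau_i-\tau_{i+1})\sum_{j\le i}Y_j\ge-\frac{3\gamma n}{64}.$$

*Step 3: memory.* At most $2\Gamma n$ outliers lie between the query and the $n$-th clean example. By Proposition 1(c), their gates sum to at most $ne^{-R}$. The query and the first $n-1$ clean examples each have gate at most $2e^{-R}$. So each of the first $n$ clean examples has $\tau_i\ge1-3ne^{-R}\ge1/2$. Therefore
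$$\sum_i\tau_iU_i\ge\frac{7\gamma}{32}\cdot\frac n2-\frac{3\gamma n}{64}=\frac{\gamma n}{16}.\qquad\blacksquare$$

### D.4 Proof of Lemma 4

The number of clean examples is binomial with mean at least $2n$. By Chernoff's bound, it is below $n$ with probability at most $e^{-n/4}$.

Since $\Gamma\ge4/(1-\alpha)$,
$$\alpha e^{1/\Gamma}+(1-\alpha)e^{-1}\le1+\frac2\Gamma-(1-\alpha)(1-e^{-1})\le1 .$$
Hence $\exp(o(i)/\Gamma-k(i))$ is a nonnegative supermartingale that starts at one. By Ville's inequality, the probability that $o(i)>\Gamma(k(i)+n)$ for some $i$ is at most $e^{-n}$. $\blacksquare$
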